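\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\pdisc}{\mathsf{pdisc}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\poly}{\mathrm{poly}}

\title{Optimal Efficient Attacks on Linear Queries in Every Computable Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
How much accuracy can be gained for linear queries by requiring differential privacy only against efficient adversaries? For every query matrix $A$ and every norm we identify one number, the prefix partial discrepancy $\pdisc(A)$, that separates privacy from efficient attack. Statistical $(\eps,\delta)$-differential privacy is achievable with error $O(\pdisc(A)\log(2+\eps/\delta)/\eps)$. If the norm is efficiently computable, then error $\Omega(\pdisc(A)/\eps)$ is necessary even under computational differential privacy. Cryptography therefore gains at most a factor $O(\log(1/\delta))$ for any polynomial number of queries. For datasets of bounded size, it gains at most a polylogarithmic factor over pure differential privacy. Earlier results of this kind allowed only logarithmically many queries. For $\delta=\Theta(\eps)$ our bounds match up to a universal constant, which determines the optimal $\ell_p^p$ error of every workload uniformly in $p$.
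\end{abstract}

\maketitle

\section{Introduction}

Differential privacy (DP)~\cite{DMNS06} protects individuals against adversaries with unlimited computing power. As in cryptography, one may hope to achieve more by protecting them only against efficient adversaries~\cite{BNO08,MPRV09}. We study this question for linear queries. A dataset is a histogram $x\in\Z_{\ge0}^n$ with $\|x\|_1$ records, and $x,x'$ are neighbors if $\|x-x'\|_1\le1$.

\begin{definition}
A mechanism $\M$ is \emph{$(\eps,\delta)$-DP} if, for all neighbors $x,x'$ and every measurable $\{0,1\}$-valued test $\phi$,
\begin{equation}\label{eq:dp}
\E\,\phi(\M(x))\le e^\eps\,\E\,\phi(\M(x'))+\delta .
\end{equation}
It is \emph{$\eps$-DP} if $\delta=0$. A family of mechanisms indexed by a security parameter $\lambda$ is \emph{computationally} private (\emph{$\eps$-CDP}) if for every polynomial $S$ there is a negligible $\delta(\lambda)$ such that \eqref{eq:dp} holds for all circuits $\phi$ and all datasets of size at most $S(\lambda)$.
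\end{definition}

A workload of $m$ linear queries is a matrix $A\in\R^{m\times n}$ with columns $a_1,\dots,a_n$. Given a norm $\|\cdot\|$ on $\R^m$, the error of a mechanism on a set of datasets is
\[
\err(\M,A):=\sup_x\ \E\|\M(x)-Ax\| .
\]
Our computational statements are made in the \emph{efficient setting}. Here $m$, $1/\eps$, the number of records and all bit lengths are $\poly(\lambda)$, and the norm can be evaluated efficiently (see Appendix~\ref{app:prelim}). Examples are the $\ell_p$, spectral, nuclear and earth mover norms. The universe size $n$ and the running time of $\M$ are unrestricted.

Edmonds, Nikolov and Ullman~\cite{ENU20} showed that the matrix mechanism is nearly optimal among all DP mechanisms in squared error. Liu, Upadhyay and Zou~\cite{LUZ24} extended this to the $\ell_p^p$ error $(\E\|\M(x)-Ax\|_p^p)^{1/p}$, with a gap that grows with $p$ and $\log(1/\delta)$. Lower bounds from packing~\cite{HT10} or discrepancy~\cite{MN12} apply to any norm, but their adversaries search through exponentially many datasets.

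Vadhan~\cite[Section 10]{Vad17} asked whether CDP can be separated from DP for a natural measure of utility, such as the error on counting queries. Ghazi et al.~\cite{GIKKM23} obtained a separation for a specially designed task under strong assumptions, and asked which of the known lower bounds survive under CDP. In the other direction, CDP mechanisms can be converted to DP mechanisms when the output has constant dimension~\cite{GKY11} or logarithmic doubling dimension~\cite{BCV16}. We remove the restriction on the dimension for linear queries.

\begin{theorem}[Informal statement of Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:small}]\label{thm:informal}
In the efficient setting, let $\eps\le1/2$ and let $\M$ be an $\eps$-CDP mechanism for $A$.
\begin{enumerate}
\item Suppose $\M$ has error $\alpha$ on datasets with $O(m\log(2m)/\eps)$ records. Then for every $\delta>0$ there is an $(\eps,\delta)$-DP mechanism with error $O(\alpha\log(2+\eps/\delta))$ on all datasets.
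\item Suppose $\M$ has error $\alpha$ on datasets with at most $s$ records. Then there is an $\eps$-DP mechanism with error $O(\alpha\log(2n)\log^3 s)$ on these datasets.
\end{enumerate}
\end{theorem}

Thus every lower bound for linear queries holds for CDP up to these factors, however inefficient the adversary in its proof.

\subsection{Our Contributions}
To prove Theorem~\ref{thm:informal} we need an efficient attack that is as strong as every inefficient one. We determine the error level at which attacks become possible, in terms of the following quantity. A \emph{partial coloring} of a sequence $v_1,\dots,v_k$ is a vector $\xi\in\{-1,0,1\}^k$ with at least $k/2$ nonzero entries. The \emph{prefix partial discrepancy} of $A$ is
\[
\pdisc(A):=\sup_{k\ge1}\ \max_{v_1,\dots,v_k\in\{a_1,\dots,a_n\}}\ \min_{\xi\text{ a partial coloring}}\ \max_{t\le k}\Big\|\sum_{i\le t}\xi_iv_i\Big\| .
\]
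Columns may be repeated. Throughout, $T:=2m\lceil\log_2(2m)\rceil$. For a dataset $x_0$ and an integer $h\ge1$, let
\[
\mathcal X(x_0,h):=\{x_0+hu:\ u\in\{0,1,\dots,20\}^n\text{ has at most $T$ nonzero entries}\}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal constant $c>0$ with the following property. Fix any $A\neq0$, any norm, any $x_0$ and any $h$. If $\M$ has error at most $c\,h\cdot\pdisc(A)$ on $\mathcal X(x_0,h)$, then there are datasets $x,\,x+he_j\in\mathcal X(x_0,h)$ and a test $\phi$ such that
\[
\E\,\phi(\M(x))-\E\,\phi(\M(x+he_j))>0.9 .
\]
In the efficient setting, $\phi$ is a circuit of size $\poly(\lambda)$.

Consequently, if $0<\eps+\delta\le3/4$ and $\M$ satisfies \eqref{eq:dp} for these tests, then
\[
\err(\M,A)=\Omega\Big(\frac{\pdisc(A)}{\eps+\delta}\Big).
\]
\end{theorem}

The test compares the average optimal values of two random convex programs. For $\ell_1$ and $\ell_\infty$ error these are linear programs. The next theorem shows that no attack, efficient or not, can tolerate more than a constant factor more error.

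\begin{theorem}[Upper bound]\label{thm:upper}
Fix any $A$, any norm, $0\le\eps\le1$ and $0<\delta\le1$. There is a symmetric random vector $W$ such that $\M(x)=Ax+W$ is $(\eps,\delta)$-DP on all of $\R^n$ and, with probability one,
\[
\|W\|=O\Big(\frac{\pdisc(A)}{\eps+\delta}\,\log\Big(2+\frac\eps\delta\Big)\Big).
\]
\end{theorem}

For $\delta=\Omega(\eps)$ the two bounds match, so the optimal error is a discrepancy up to a universal constant. The earlier link between the two subjects goes through hereditary discrepancy~\cite{MN12,NTZ13,MNT20}. For $\ell_\infty$ error it loses a factor $\log^{3/2}m$, and Bairaktari, Dahl and Larsen~\cite{BDL26} showed that this loss is unavoidable for that notion.

On small datasets additive noise can be far from optimal~\cite{BLR13,NTZ13}. Applying Theorem~\ref{thm:lower} to subsets of the columns covers this regime too.

\begin{theorem}[Datasets of bounded size]\label{thm:small}
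In the efficient setting, let $\eps\le1/2$ and $s\ge20$. Suppose an $\eps$-CDP mechanism has error at most $\alpha$ on datasets with at most $s$ records. Then, for all large $\lambda$, some $\eps$-DP mechanism has error $O(\alpha\log(2n)\log^3s)$ on these datasets.
\end{theorem}

Finally, let $\pdisc_p$ denote $\pdisc$ for the $\ell_p$ norm. Recall the factorization norm of~\cite{NT24,LUZ24},
\[
\gamma_{(p)}(A)=\min_{LR=A}\Big(\sum_i(LL^\top)_{ii}^{p/2}\Big)^{1/p}\max_j\|Re_j\|_2 .
\]

\begin{corollary}\label{cor:lp}
Let $2\le p\le\infty$ and $0<\eps\le1/2$. For $\delta=\Theta(\eps)$ with $\delta\le1/4$, the optimal $\ell_p^p$ error under $(\eps,\delta)$-DP is $\Theta(\pdisc_p(A)/\eps)$, with constants independent of $p$. Moreover,
\[
\gamma_{(p)}(A)\lesssim\pdisc_p(A)\lesssim\sqrt{\min\{p,\log(2m)\}}\;\gamma_{(p)}(A).
\]
In particular, in the efficient setting the lower bound $\Omega(\gamma_{(p)}(A)/\eps)$ of~\cite{LUZ24} holds for $\eps$-CDP mechanisms.
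\end{corollary}

\paragraph{\bf Organization of the proof.}
Section~\ref{sec:attack} analyzes the attack on a noise vector, and Section~\ref{sec:prooflower} deduces Theorem~\ref{thm:lower}. Sections~\ref{sec:gamma} and~\ref{sec:prefix} treat $\ell_p^p$ error and prefix sums. Appendix~\ref{app:prelim} states the cited tools and Appendix~\ref{app:overview} gives an overview. Theorems~\ref{thm:small} and~\ref{thm:upper} are proved in Appendices~\ref{app:small} and~\ref{app:upper}, and the geometric lemmas in Appendix~\ref{app:missing}.

\section{Lower Bound against Efficient Adversaries and its Applications}\label{sec:lower}

We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$. Let $AB_1^n$ be the convex hull of $\pm a_1,\dots,\pm a_n$, let $\Delta:=\max_j\|a_j\|$, and put $a_0:=0$. We assume $A\ne0$.

A \emph{schedule} is a sequence $v_1,\dots,v_T\in\{a_0,\dots,a_n\}$. For a schedule, a set $I\subseteq[T]$ and $r>0$, define
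\[
N(\xi):=\sum_{t=1}^T\Big\|\sum_{i\le t}\xi_iv_i\Big\|,\qquad
P_r^I:=\{\xi\in[-1,1]^I:\ N(\xi)\le rT\},
\]
where $\xi_i=0$ for $i\notin I$. The set $P_r^I$ is a symmetric convex body in $\R^I$. We write $\Pi_J$ for the coordinate projection onto $\R^J$.

\begin{definition}
The matrix $A$ is \emph{$(r,\theta)$-wide} if, for every schedule and every nonempty $I\subseteq[T]$, there is $J\subseteq I$ with $|J|\ge\theta|I|$ and $\vol(\Pi_JP_r^I)\ge\theta^{|J|}$.

A random vector $Y\in\R^m$ is a \emph{smooth noise of radius $R$} if $\|Y\|\le R$ almost surely and $Y$ has an even log-concave density $f$ with
\[
\int\min\{f(z),f(z+v)\}\,dz\ge\tfrac34\qquad\text{for all }v\in AB_1^n .
\]
\end{definition}

The next three lemmas show that wideness, smooth noise and small prefix partial discrepancy are equivalent. We prove them in Appendix~\ref{app:missing}.

\begin{lemma}\label{lem:widenoise}
If $A$ is $(r,\theta)$-wide with $0<\theta\le1$, then there is a smooth noise of radius $C_\theta r$, where $C_\theta$ depends only on $\theta$.
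\end{lemma}

\begin{lemma}\label{lem:noisedisc}
If there is a smooth noise of radius $R$, then $\pdisc(A)\le2R$. Moreover, $\Delta\le\pdisc(A)\le4m\Delta$.
\end{lemma}

\begin{lemma}\label{lem:discwide}
Suppose every sequence of at most $T$ columns has a partial coloring whose prefix sums have norm at most $r$. Then $A$ is $(r,\theta_0)$-wide for a universal $\theta_0>0$.
\end{lemma}

It remains to show that $A$ is wide whenever some accurate mechanism resists efficient tests.

\subsection{The attack on a noise vector}\label{sec:attack}
Fix $\alpha>0$, a schedule and a nonempty $I\subseteq[T]$. Put $\beta:=|I|/(320T\alpha)$ and let $\sigma$ be uniform in $\{-1,1\}^T$. For $z\in\R^m$ and $t\in[T]$, define
\begin{equation}\label{eq:U}
U_t(z):=\E_\sigma\max_{\xi\in[-1,1]^I}\ \sum_{k=t}^T\Big(\sigma_k\xi_k-\beta\Big\|z+\sum_{i=t}^k\xi_iv_i\Big\|\Big),\qquad U_{T+1}:=0,
\end{equation}
and
\[
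F_t(z):=U_{t+1}(z)-\beta\|z\|,\qquad D_t(z):=F_t(z+v_t)-F_t(z).
\]
A \emph{test for position $t$} is a measurable $\phi_t:\R^m\to\{0,1\}$ that equals $1$ where $D_t>1/2$ and equals $0$ where $D_t<-1/2$. The indicator of $D_t\ge0$ is an example.

\begin{lemma}\label{lem:attack}
Let $\phi_t$, $t\in I$, be such tests. Let $Z$ be a random vector with $\E\|Z\|\le\alpha$ and
\begin{equation}\label{eq:fool}
\E\,\phi_t(Z-v_t)\le\E\,\phi_t(Z)+0.95\qquad\text{for all }t\in I .
\end{equation}
Then $\E_\sigma\max\{\langle\sigma,\xi\rangle:\xi\in P^I_{320\alpha}\}\ge|I|/160$.
\end{lemma}

\begin{proof}
If $t\notin I$, then $U_t=F_t$. Let $t\in I$. Choosing $\xi_t$ as a function of $\sigma_t$ and $z$ alone can only decrease \eqref{eq:U}. Hence, for any such choice,
\[
U_t(z)\ge\E_{\sigma_t}\big[\sigma_t\xi_t+F_t(z+\xi_tv_t)\big].
\]
Take $\xi_t=\phi_t(z)$ when $\sigma_t=1$, and $\xi_t=\phi_t(z-v_t)-1$ when $\sigma_t=-1$. Then
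\begin{align*}
U_t(z)-F_t(z)&\ge\tfrac12\,\phi_t(z)\big(1+D_t(z)\big)+\tfrac12\big(1-\phi_t(z-v_t)\big)\big(1-D_t(z-v_t)\big)\\
&\ge\tfrac14\big(1+\phi_t(z)-\phi_t(z-v_t)\big).
\end{align*}
By \eqref{eq:fool}, the last expression has expectation at least $1/80$ at $z=Z$. All the functions $U_t$ are Lipschitz, so their expectations exist, and for every $t\in[T]$,
\[
\E\,U_t(Z)\ge\E\,U_{t+1}(Z)-\beta\alpha+\tfrac1{80}\mathbf 1\{t\in I\}.
\]
Summing over $t$ gives $\E\,U_1(Z)\ge|I|/80-\beta T\alpha$. The triangle inequality gives $U_1(0)\ge U_1(z)-\beta T\|z\|$. Therefore
\[
\E_\sigma\max_{\xi\in[-1,1]^I}\big(\langle\sigma,\xi\rangle-\beta N(\xi)\big)=U_1(0)\ge\frac{|I|}{80}-2\beta T\alpha=\frac{|I|}{160}.
\]
For each $\sigma$ the maximum is nonnegative, since $\xi=0$ is feasible. So every maximizer satisfies $N(\xi)\le|I|/\beta=320\alpha T$ and lies in $P^I_{320\alpha}$. Dropping the term $-\beta N(\xi)$ completes the proof.
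\end{proof}

\begin{lemma}\label{lem:efficient}
In the efficient setting, suppose $\alpha$ has $\poly(\lambda)$ bits. Then for every $t$ there is a test for position $t$ that is computed, on inputs of a given polynomial bit length, by a circuit of size $\poly(\lambda)$. The size bound does not depend on $n$, the schedule or $I$.
\end{lemma}

\begin{proof}
For fixed $z$, the maximum in \eqref{eq:U} ranges over an interval of length at most $2T$ as $\sigma$ varies. There are $2^{\poly(\lambda)}$ inputs $z$. By Hoeffding's inequality and a union bound, there is a fixed list of $\poly(\lambda)$ sign vectors such that averaging over the list approximates $U_{t+1}(z)$ and $U_{t+1}(z+v_t)$ within $1/10$ for every input $z$. We hardwire this list.

For each $\sigma$ in the list, we must maximize a concave function over a cube of dimension at most $T$, and we can evaluate the function to any precision. The ellipsoid method finds the optimal value within $1/10$ in polynomial time~\cite[Section 4.3]{GLS88}. The circuit thus approximates $D_t(z)$ within $1/2$, and it outputs $1$ exactly when the approximation is nonnegative. On all other $z\in\R^m$ we let the test be the indicator of $D_t(z)\ge0$.
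\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:prooflower}
Replace $A$ by $hA$ and $\M$ by $u\mapsto\M(x_0+hu)-Ax_0$. Since $\pdisc(hA)=h\cdot\pdisc(A)$, we may assume $h=1$ and $x_0=0$. Let $\alpha$ be an integer power of two with $c\cdot\pdisc(A)\le\alpha\le2c\cdot\pdisc(A)$. In the efficient setting, $\alpha$ has $\poly(\lambda)$ bits by Lemma~\ref{lem:noisedisc}. Assume, for a contradiction, that no test as in the theorem exists.

Fix a schedule and a nonempty $I$, and let $\phi_t$ be tests for the positions $t\in I$. In the efficient setting, take them from Lemma~\ref{lem:efficient}. For each nonzero $v_t$ fix an index $j_t$ with $v_t=a_{j_t}$. Let $X$ be a random dataset whose coordinates at these indices are independent and uniform in $\{0,\dots,19\}$, and whose other coordinates are zero. Put
\[
Z:=\M(X)-AX,\qquad\text{so that}\quad\E\|Z\|\le\alpha .
\]

We check \eqref{eq:fool}. It is trivial if $v_t=0$, so let $j=j_t$. For each fixed $x$, the test $y\mapsto\phi_t(y-A(x+e_j))$ has advantage at most $0.9$ between $\M(x)$ and $\M(x+e_j)$. The total variation distance between $X$ and $X+e_j$ is $1/20$. Hence
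\begin{align*}
\E\,\phi_t(Z-a_j)&=\E\,\phi_t\big(\M(X)-A(X+e_j)\big)\\
&\le\E\,\phi_t\big(\M(X+e_j)-A(X+e_j)\big)+0.9\ \le\ \E\,\phi_t(Z)+0.95 .
\end{align*}

Lemma~\ref{lem:attack} and Elton's theorem (Lemma~\ref{lem:elton}) now give $J\subseteq I$ with $|J|\ge\theta|I|$ and $\Pi_JP^I_{320\alpha}\supseteq[-\theta,\theta]^J$, where $\theta>0$ is universal. The schedule and $I$ were arbitrary, so $A$ is $(320\alpha,\theta)$-wide. By Lemmas~\ref{lem:widenoise} and~\ref{lem:noisedisc},
\[
\pdisc(A)\le640\,C_\theta\,\alpha\le1280\,C_\theta\,c\cdot\pdisc(A).
\]
Since $0<\pdisc(A)<\infty$, this is a contradiction when $c<1/(1280C_\theta)$.

For the last assertion, let $q=\E\,\phi(\M(x))$ and $q'=\E\,\phi(\M(x'))$ for neighbors $x,x'$. Then \eqref{eq:dp} gives $q-q'\le(1-e^{-\eps})q+\delta\le\eps+\delta$. So the advantage between $x$ and $x+he_j$ is at most $h(\eps+\delta)$. Take $h=\lfloor0.8/(\eps+\delta)\rfloor\ge0.4/(\eps+\delta)$. By the first assertion, the error on $\mathcal X(x_0,h)$ exceeds $c\,h\cdot\pdisc(A)$. \qed

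\subsection{Connecting $\pdisc$ and $\gamma_{(p)}$: Proof of Corollary~\ref{cor:lp}}\label{sec:gamma}
We need one property of smooth noise, which is also used in the upper bound.

\begin{lemma}\label{lem:split}
Let $Y$ be a smooth noise and let $v\in AB_1^n$. Then $Y$ has the law of $Y'+BUv$, where $B\in\{0,1\}$, $\Pr[B=1]\ge3/4$, and $U$ is uniform in $[-\frac12,\frac12]$ and independent of $(Y',B)$.
\end{lemma}

\begin{proof}
Let $g(z)=\min\{f(z-v/2),f(z+v/2)\}$, so that $\int g\ge3/4$. Log-concavity gives $g(z-uv)\le f(z)$ for $|u|\le1/2$. Hence $g_0(z):=f(z)-\int_{-1/2}^{1/2}g(z-uv)\,du$ is nonnegative. Let $(Y',B)$ have density $g$ on $\{B=1\}$ and $g_0$ on $\{B=0\}$.
\end{proof}

Theorem~\ref{thm:lower} bounds the first moment of the error from below, and Theorem~\ref{thm:upper} bounds the error from above with probability one. This proves the first claim of the corollary.

By Lemmas~\ref{lem:discwide} and~\ref{lem:widenoise}, there is a smooth noise $Y$ of radius $R\lesssim\pdisc_p(A)$. Let $\Sigma$ be its covariance matrix. Conditioning on $(Y',B)$ in Lemma~\ref{lem:split} shows $\Sigma\succeq a_ja_j^\top/16$, that is, $\|\Sigma^{-1/2}a_j\|_2\le4$. The factorization $A=\Sigma^{1/2}\cdot\Sigma^{-1/2}A$ gives
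\[
\gamma_{(p)}(A)\le4\Big(\sum_i(\E Y_i^2)^{p/2}\Big)^{1/p}\le4\big(\E\|Y\|_p^p\big)^{1/p}\le4R .
\]
Conversely, the Gaussian matrix mechanism with $\eps=\delta=1/4$ has expected $\ell_p$ error at most a constant times $\sqrt{\min\{p,\log(2m)\}}\,\gamma_{(p)}(A)$~\cite{NT24,LUZ24}. Theorem~\ref{thm:lower} turns this into the upper bound on $\pdisc_p(A)$. \qed

\subsection{Application: prefix sums and Tusn\'ady's problem}\label{sec:prefix}
Discrepancy lower bounds are usually used to prove privacy lower bounds. Our equivalence can also be read in the other direction. Let $A_{\mathsf{prefix}}$ be the $n\times n$ lower triangular all-ones matrix. For fixed $\eps$ and small fixed $\delta$, its optimal $\ell_\infty$ error is $\Theta(\log^{3/2}n)$~\cite{BDL26}; see~\cite{HL26} for all $\delta$. Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\[
\pdisc_\infty(A_{\mathsf{prefix}})=\Theta(\log^{3/2}n).
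\]
By Lemmas~\ref{lem:widenoise}--\ref{lem:discwide}, this order is already attained by a sequence $a_{j_1},\dots,a_{j_k}$ with $k=O(n\log n)$. The coordinates of its signed prefix sums are the imbalances of the points $(t,j_t)$ in rectangles anchored at the origin. Thus every partial coloring of these points has imbalance $\Omega(\log^{3/2}n)$ in some rectangle. This recovers Wei's tight bound for Tusn\'ady's problem in the plane~\cite{Wei26} from the privacy lower bound as a black box.

\section{Discussion and Limitations}

Theorem~\ref{thm:lower} is local. Around every dataset $x_0$, any private mechanism incurs error $\Omega(\pdisc(A)/\eps)$ for $\delta\le\eps$ after $O(m\log m)$ counts are changed by $O(1/\eps)$ each. This is a weak form of the instance optimality that~\cite{LUZ24} ask about for general mechanisms.

The norm must be efficiently computable, if pseudorandom generators exist. Take $A=I_m$ with $m=\lambda$ and constant $\eps$. Add discrete Laplace noise generated from a seed of $\kappa=\lceil m^{0.01}\rceil$ bits. Replace the noise by $0$ in the negligible event that its Euclidean length exceeds a large constant times $\sqrt m$. This mechanism is $\eps$-CDP. It has error at most $1$ in the norm whose unit ball is the symmetric convex hull of all possible noise vectors and $e_1,\dots,e_m$. On the other hand, the walk in the proof of Lemma~\ref{lem:noisedisc}, run on $e_1,\dots,e_m$, has $\E\langle\sigma,\xi\rangle\ge3m/4$ and $\|\xi\|\lesssim\pdisc(A)$. The dual norm of $\sigma$ has expectation $O(\sqrt{m\kappa})$. So $\pdisc(A)$, and with it the statistical error, is $\Omega(\sqrt{m/\kappa})$.

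We do not know whether the factor $\log(1/\delta)$ in Theorem~\ref{thm:informal} can be removed. It cannot be removed from Theorem~\ref{thm:upper}, as the identity matrix with $\ell_\infty$ error shows. Hence a logarithmic advantage for CDP at negligible $\delta$ is not excluded. Theorem~\ref{thm:small} loses a factor $\log n$, so it leaves room for a larger advantage when the datasets are small and the universe is exponentially large. Our adversaries are nonuniform, as in the usual definition of CDP, and we make no claim about the running time of the statistical mechanisms.

\appendix

\section{Basic Definitions and Preliminaries}\label{app:prelim}

\paragraph{\bf The efficient setting.}
All objects are indexed by $\lambda$. The quantities $m$, $1/\eps$ and the sizes of the datasets are at most $\poly(\lambda)$. The entries of $A$ and of the mechanism's output are dyadic rationals with $\poly(\lambda)$ bits. The norm is within a factor $2^{\poly(\lambda)}$ of the Euclidean norm. For every $b$, a circuit of size $\poly(\lambda,b)$ evaluates it within $2^{-b}$ on rational vectors with $b$-bit entries.

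\medskip
\paragraph{\bf Convex geometry.}
We use Pr\'ekopa's theorem: integrating a log-concave function over some of its variables gives a log-concave function. We also use the Sauer--Shelah lemma: if the largest set shattered by a family of subsets of $[k]$ has size $l\ge1$, then the family has at most $(ek/l)^l$ members.

\begin{lemma}[Elton~\cite{Elt83}; see also~\cite{MV03}]\label{lem:elton}
For every $\eta>0$ there is $\theta\in(0,1]$ such that the following holds. Let $Q\subseteq[-1,1]^k$ be a symmetric convex body with $\E_\sigma\max_{\xi\in Q}\langle\sigma,\xi\rangle\ge\eta k$. Then $\Pi_JQ\supseteq[-\theta,\theta]^J$ for some $J$ with $|J|\ge\theta k$.
\end{lemma}

This is Elton's theorem for the vectors $e_1,\dots,e_k$ in the norm $y\mapsto\max_{\xi\in Q}\langle y,\xi\rangle$, stated in dual form.

\begin{lemma}[Rogers and Shephard~\cite{RS58}]\label{lem:rs}
For a convex body $Q\subseteq\R^I$ and $J\subseteq I$,
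\[
\vol(\Pi_JQ)\cdot\vol(Q\cap\R^{I\setminus J})\le\binom{|I|}{|J|}\vol(Q),
\]
where each volume is taken in its own coordinate space, and equals $1$ in dimension zero.
\end{lemma}

\begin{lemma}[\cite{LS93,Gue99}]\label{lem:tail}
If $Y$ has a log-concave density, then for every norm, every $u>0$ and every $k\ge1$, we have $\Pr[\|Y\|>ku]\le\Pr[\|Y\|>u]^{(k+1)/2}$.
\end{lemma}

\paragraph{\bf Differential privacy.}
If each score $q(x,c)$ changes by at most $1$ between neighbors, then sampling $c$ with probability proportional to $e^{-\eps q(x,c)/2}$ is $\eps$-DP~\cite{MT07}. Privacy parameters add under adaptive composition.

\section{High-Level Overview of Our Techniques}\label{app:overview}

\subsection{From computational privacy to a convex program}
Consider a walk in $\R^m$ that is offered the step $\sigma_tv_t$ at time $t$. It earns a reward for accepting and pays for its distance from the origin. If a true private noise exists, the Metropolis rule for its density accepts most steps and stays near the origin. A computationally private noise has no useful density, and the value of the best online rule appears hard to compute.

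We therefore let the walk see all future signs and take fractional steps. Its value \eqref{eq:U} is then an average of convex programs. It still satisfies one side of the dynamic programming recursion, and that side is all the attack needs. Each step of the recursion uses one test, so the circuit size does not grow with the number of steps.

\subsection{From the convex program to statistical privacy}
A large value for every subset $I$ implies that the body of short paths has volume at least $\rho^T$ for a constant $\rho>0$. We then repeatedly smooth a log-concave function along one column and damp it away from the origin. At each step we choose the column that decreases the $L_2$ norm the most. The volume bound forces some step to lose only a constant factor. At that step the function is smooth along \emph{every} column, and its square yields the noise.

\subsection{Comparison of Techniques}
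The lower bounds of~\cite{ENU20,LUZ24} use one-dimensional marginals. Such tests are efficient, but they certify only $\gamma_{(p)}(A)$. For prefix sums in $\ell_\infty$ this gives $\log n$, while the truth is $\log^{3/2}n$. The attacks of~\cite{DN03,DMT07} also use linear programming, and those of~\cite{BDL26,HL26} use nonlinear statistics, but each is designed for a particular workload.

Several of our ingredients come from elsewhere. Averaging over a box of inputs is a finite version of the reduction to oblivious noise in~\cite{BDKT12}. Replacing an online value by an offline optimum over a random future resembles the random playouts of~\cite{RSS12}. Volumes of coordinate sections were related to discrepancy in~\cite{LSV86,DNTT18}, and the rounding in Lemma~\ref{lem:discwide} and Appendix~\ref{app:small} is that of~\cite{LSV86}. Stationary walks were used for partial colorings in~\cite{LSS22,SV26}. Lemma~\ref{lem:widenoise} is a discrete analogue of the classical relation between the survival probability of Brownian motion and the first Dirichlet eigenvalue. Bounded noise for $\ell_\infty$ error appears in~\cite{DK22}, and each round in Appendix~\ref{app:small} is a variant of the net mechanism of~\cite{BLR13}.

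\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

For large $\lambda$, the mechanism satisfies \eqref{eq:dp} with $\delta=\eps/2$ for the circuits of Theorem~\ref{thm:lower}. Let $h_0=\lfloor0.8/(\eps+\delta)\rfloor=\Theta(1/\eps)$. Apply Theorem~\ref{thm:lower} with $x_0=0$ to the submatrix $A_S$ with columns in $S$. It gives
\begin{equation}\label{eq:sub}
\pdisc(A_S)\lesssim\alpha/h\qquad\text{whenever }1\le h\le h_0\text{ and }20h|S|\le s .
\end{equation}
If $s<20h_0$, take $h=\lfloor s/20\rfloor$ and $|S|=1$. Then $s\Delta\lesssim\alpha$, and the mechanism that outputs $0$ suffices. So assume $s\ge20h_0$. Now \eqref{eq:sub} gives $\Delta\lesssim\eps\alpha$.

Put $L=\lceil\log_2s\rceil$ and $\eps'=\eps/L$. Let $w$ be the least power of two with $w\ge8\ln(2n+1)/\eps'$.

\medskip
\paragraph{\bf Coloring.}
Let $S$ be a set of at most $s$ columns. Split it into at most $1+40h_0|S|/s$ groups of size at most $s/(20h_0)$, and apply \eqref{eq:sub} to each group. This colors at least half of $S$, with a signed sum of norm $O(\alpha(\eps+|S|/s))$. Repeating on the uncolored columns gives $\chi\in\{-1,1\}^S$ with
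\[
\|A\chi\|\lesssim\alpha(\eps L+|S|/s).
\]

\paragraph{\bf Rounding.}
We claim that for some $R\lesssim\alpha L^2\log(2n)$, every $u\in\Z^n$ with $\|u\|_1\le s$ admits
\begin{equation}\label{eq:round}
c\in w\Z^n\quad\text{with}\quad\|c\|_1\le\|u\|_1\quad\text{and}\quad\|A(u-c)\|\le R .
\end{equation}
Suppose the current vector lies in $2^i\Z^n$, where $2^i<w$. Let $S$ be the set of coordinates that are odd multiples of $2^i$, so that $|S|\le s/2^i$. Adding either $2^i\chi$ or $-2^i\chi$ gives a vector in $2^{i+1}\Z^n$. The two choices change the $\ell_1$ norm by opposite amounts, so one of them does not increase it. The step incurs error $O(\alpha(2^i\eps L+1))$, and at most $L+1$ steps have $S\neq\emptyset$. The total error is $O(\alpha L(w\eps+1))$, which proves the claim.

\medskip
\paragraph{\bf The mechanism.}
Let $s_t=s/2^{t-1}$ and $s_*=16\ln(s)/\eps'$. We run a round for each $t\ge1$ with $s_t>s_*$, so there are at most $L$ rounds. Round $t$ samples $c_t$ from $\mathcal C_t=\{c\in w\Z^n:\|c\|_1\le s_t\}$ with probability proportional to $e^{-\eps'q_t(x,c)/2}$, where
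\[
q_t(x,c)=\min\big\{\|u\|_1:\ u\in\Z^n,\ \|A(x-u-c_1-\dots-c_{t-1}-c)\|\le tR\big\}.
\]
The output is $A\sum_tc_t$. Each score changes by at most $1$ between neighbors, so the mechanism is $\eps$-DP.

Call round $t$ successful if $q_t(x,c_t)\le s_t/2$. If round $t-1$ was successful, apply \eqref{eq:round} to the vector $u$ attaining its score. For $t=1$, apply it to $u=x$. In both cases some $c\in\mathcal C_t$ has $q_t(x,c)=0$. Since $|\mathcal C_t|\le(2n+1)^{s_t/w}\le e^{\eps's_t/8}$, round $t$ then fails with probability at most
\[
e^{\eps's_t/8}\,e^{-\eps's_t/4}\le s^{-2}.
\]
If all rounds succeed, the error is at most $LR+s_*\Delta$. It is always at most $3s\Delta$. The expected error is therefore at most $LR+s_*\Delta+3\Delta\lesssim\alpha L^3\log(2n)$. \qed

\section{Proof of the Upper Bound}\label{app:upper}

By Lemmas~\ref{lem:discwide} and~\ref{lem:widenoise}, there is a smooth noise $Y$ of radius $R\lesssim\pdisc(A)$. The answers on neighboring inputs differ by a vector $v\in AB_1^n$. By Pr\'ekopa's theorem, $\tau\mapsto\int\min\{f(z),f(z+\tau v)\}\,dz$ is log-concave. So for $0\le\tau\le1$,
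\begin{equation}\label{eq:tv}
d_{TV}(Y,Y+\tau v)\le1-(3/4)^\tau\le\tau .
\end{equation}
If $\delta\ge\eps$, then $W=Y/\delta$ gives $(0,\delta)$-DP and we are done. Otherwise put
\[
l=\lceil512\ln(2+\eps/\delta)\rceil,\qquad\tau=\eps/16,\qquad W=(Y_0+Y_1+\dots+Y_{2l})/\tau,
\]
where the $Y_i$ are independent copies of $Y$. The bound on $\|W\|$ is immediate.

For random vectors $X,X'$ let $H(X,X')=\sup_E(\Pr[X\in E]-e^\eps\Pr[X'\in E])$. This quantity is jointly convex in the two laws, is at most the total variation distance, and does not increase under post-processing. We must show $H(\tau W,\tau W-\tau v)\le\delta$ for all $v\in AB_1^n$.

\medskip
\paragraph{\bf A sum of uniform variables.}
Let $S$ be a sum of $l$ independent variables uniform in $[-\frac12,\frac12]$. Its density $g$ is even, log-concave and at most $1$. We have
\[
g(l/4)\ge\frac4l\Pr[S\ge l/4]\ge\frac4l\,4^{-l}\ge e^{-2l}.
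\]
The convex function $-\ln g$ therefore takes values in $[0,2l]$ on $[-l/4,l/4]$, and so it is $16$-Lipschitz on $[-l/8,l/8]$. Hence $g(y)\le e^\eps g(y+\tau)$ for $-\tau/2\le y\le l/16$. For $y\le-\tau/2$ the same holds by monotonicity. It follows that
\[
H(S,S-\tau)\le\int_{l/16}^\infty\big(g(y)-g(y+\tau)\big)\,dy\le\tau g(l/16)\le\tau\cdot\frac{32}l\Pr[S\ge l/32]\le\tau e^{-l/512},
\]
where the last step is Hoeffding's inequality.

\medskip
\paragraph{\bf Privacy.}
Write $Y_i=Y_i'+B_iU_iv$ for $1\le i\le2l$ as in Lemma~\ref{lem:split}, and condition on all the pairs $(Y_i',B_i)$. If $\sum_iB_i\ge l$, then $\tau W$ is $Sv$ plus an independent vector, and the bound above applies. By Hoeffding's inequality, the opposite event has probability at most $e^{-l/4}$. On that event $\tau W$ is $Y_0$ plus an independent vector, and \eqref{eq:tv} applies. Altogether,
\[
H(\tau W,\tau W-\tau v)\le\tau\big(e^{-l/512}+e^{-l/4}\big)\le\eps\,e^{-l/512}\le\delta .
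\]
This proves Theorem~\ref{thm:upper}. \qed

\section{Missing Proofs from Section~\ref{sec:lower}}\label{app:missing}

\subsection{Proof of Lemma~\ref{lem:widenoise}}

\emph{Step 1: volume.} Fix a schedule and put $\rho=\theta^2/e$. For a nonempty $I$, let $J$ be given by wideness. We have $\binom{|I|}{|J|}\le(e/\theta)^{|J|}$ and $P_r^I\cap\R^{I\setminus J}=P_r^{I\setminus J}$. Lemma~\ref{lem:rs} gives $\vol(P_r^I)\ge\rho^{|J|}\vol(P_r^{I\setminus J})$. By induction,
\begin{equation}\label{eq:vol}
\vol\big(P_r^{[T]}\big)\ge\rho^T\qquad\text{for every schedule.}
\end{equation}

\emph{Step 2: greedy smoothing.} Let $w(z)=\|z\|/r$. For $0\le j\le n$ define
\[
(K_j\psi)(z)=\frac12\int_{-1}^1\psi(z+ya_j)\,dy .
\]
Put $\psi_0=e^{-w}$. For $t=1,\dots,T$, put $\psi_t=e^{-w}K_{j_t}\psi_{t-1}$, where $j_t\in\{0,\dots,n\}$ is chosen to minimize $\|\psi_t\|_{L_2}$. Each $\psi_t$ is positive, even, log-concave and at most $e^{-w}$.

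Consider the schedule $v_i=a_{j_{T+1-i}}$. Unrolling the recursion, and then using the triangle inequality and \eqref{eq:vol},
\begin{align*}
\psi_T(z)&=e^{-w(z)}\,2^{-T}\int_{[-1,1]^T}\exp\Big(-\sum_{t=1}^Tw\Big(z+\sum_{i\le t}\xi_iv_i\Big)\Big)\,d\xi\\
&\ge e^{-(T+1)w(z)}\,2^{-T}\int_{P_r^{[T]}}e^{-N(\xi)/r}\,d\xi\ \ge\ \Big(\frac\rho{2e}\Big)^Te^{-(T+1)w(z)} .
\end{align*}
By scaling, $\|e^{-(T+1)w}\|_{L_2}=(T+1)^{-m/2}\|\psi_0\|_{L_2}$. Our choice of $T$ gives $(T+1)^{m/2}\le(2m)^{2m}\le2^T$. Hence $\|\psi_T\|_{L_2}\ge b^T\|\psi_0\|_{L_2}$ with $b=\rho/(4e)$, and so some $t$ has $\|\psi_t\|_{L_2}\ge b\|\psi_{t-1}\|_{L_2}$. Let $\psi=\psi_{t-1}/\|\psi_{t-1}\|_{L_2}$. Since $j_t$ was a minimizer,
\begin{equation}\label{eq:allj}
\|e^{-w}K_j\psi\|_{L_2}\ge b\qquad\text{for all }0\le j\le n .
\end{equation}
Let $X$ have density $\psi^2$, and put $\tau=b^2/2$.

\emph{Step 3: $X$ is bounded.} For $j=0$, \eqref{eq:allj} says $\E\,e^{-2w(X)}\ge2\tau$. Hence $\Pr[w(X)\le\frac12\ln(1/\tau)]\ge\tau$. By Lemma~\ref{lem:tail}, $\Pr[\|X\|>C'r]\le0.05$ for some $C'$ that depends only on $\theta$.

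\emph{Step 4: $X$ is smooth.} The function $G(v)=\int\psi(z)\psi(z+v)\,dz$ is even and log-concave, with $G\le G(0)=1$. In particular it is nonincreasing along rays from the origin. Let $y,y'$ be independent and uniform in $[-1,1]$. By \eqref{eq:allj},
\[
2\tau\le\|K_j\psi\|_{L_2}^2=\E\,G\big((y-y')a_j\big)\le\Pr[|y-y'|\le\tau]+G(\tau a_j)\le\tau+G(\tau a_j).
\]
So $G(\pm\tau a_j)\ge\tau$ for every $j$, and by log-concavity $G(\tau v)\ge\tau$ for all $v\in AB_1^n$. Choose $\eta\in(0,1)$ with $\tau^\eta=0.99$. Log-concavity again gives $G(\eta\tau v)\ge0.99$. By the Cauchy--Schwarz inequality,
\[
d_{TV}(X,X+\eta\tau v)\le\sqrt{1-G(\eta\tau v)^2}\le0.15 .
\]

Let $X'$ be $X$ conditioned on $\|X\|\le C'r$. Its density is even and log-concave, and $d_{TV}(X',X'+\eta\tau v)\le0.15+2\cdot0.05=1/4$. Thus $X'/(\eta\tau)$ is a smooth noise of radius $C'r/(\eta\tau)$. \qed

\subsection{Proof of Lemma~\ref{lem:noisedisc}}
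Let $f$ be the density of the noise and let $v_1,\dots,v_k$ be any sequence of columns. Draw $Y_0$ from $f$. At time $t$, draw a uniform sign $\sigma_t$. Set $\xi_t=\sigma_t$ with probability $\min\{1,f(Y_{t-1}+\sigma_tv_t)/f(Y_{t-1})\}$, and $\xi_t=0$ otherwise. Put $Y_t=Y_{t-1}+\xi_tv_t$.

This is a Metropolis step, so every $Y_t$ has density $f$, and $\Pr[\xi_t\neq0]\ge3/4$. All prefix sums $Y_t-Y_0$ have norm at most $2R$ almost surely. With positive probability at least $k/2$ of the $\xi_t$ are nonzero. Hence $\pdisc(A)\le2R$.

Sequences of length one give $\pdisc(A)\ge\Delta$. For the upper bound, consider two balls of radius $2m\Delta$ whose centers are at distance at most $\Delta$. Their intersection contains a ball of radius $2m\Delta-\Delta/2$, and $(1-\frac1{4m})^m\ge3/4$. So the uniform distribution on the ball of radius $2m\Delta$ is a smooth noise. \qed

\subsection{Proof of Lemma~\ref{lem:discwide}}
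Fix a schedule and a set $I$ of size $k\ge1$. Let $\mathcal F$ be the family of supports of the $\{-1,0,1\}$-vectors in $P_r^I$. Zero vectors in the schedule can be colored freely. So, by assumption, every $I'\subseteq I$ contains a member of $\mathcal F$ of size at least $|I'|/2$.

At least $2^{k-1}$ subsets of $I$ have size at least $k/2$, and a set of size at least $k/4$ lies in at most $2^{3k/4}$ subsets. Therefore $|\mathcal F|\ge2^{k/4-1}$. The family $\mathcal F$ also shatters every singleton. By the Sauer--Shelah lemma, it shatters some $J\subseteq I$ with $|J|\ge\theta_0k$, where $\theta_0\in(0,1]$ is universal.

Let $Q=\Pi_JP_r^I$. For every $J'\subseteq J$, the body $Q$ contains an integer vector whose odd coordinates are exactly those in $J'$. So any point of $2^{-i}\Z^J$ can be moved into $2^{-i+1}\Z^J$ by subtracting a point of $2^{-i}Q$. Since $Q$ is convex and contains $0$, iterating shows that every dyadic point lies in $Q+\Z^J$. This set is closed, so it equals $\R^J$. Hence $\vol(Q)\ge1\ge\theta_0^{|J|}$. \qed

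\end{document}
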